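\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{notation}[theor]{Notation}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}

\numberwithin{equation}{section}

\newcommand{\es}{\emptyset}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mbF}{\mathbf{F}}
\newcommand{\mbK}{\mathbf{K}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}

\title[Aggregation under conjunctive conditions]
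{Asymptotic elimination of aggregation under conjunctive conditions
in monotone free amalgamation classes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The theorem of Koponen and Weitk\"amper on asymptotic elimination of aggregation functions
rests on an assumption about conditional frequencies.
We study how much this assumption allows when the conditions are the conjunctions of literals.
We show that the limit structure can be the Fra\"iss\'e limit of any monotone free amalgamation class
in a finite relational signature, for example the generic triangle-free graph.
In the finite structures that we construct, every consistent conjunction has solutions over every
tuple of parameters, and almost all solutions satisfy only the atomic formulas that they are forced to satisfy.
The error can be kept below any prescribed bound of the form $n^{-o(1)}$.
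For the generic $K_m$-free graphs we prove that no other frequencies, and no polynomially small error, are possible.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
An aggregation is usually taken under a condition.
One averages over the neighbours of a vertex, say, or over the common neighbours of several vertices.
In the logic $PLA^*$ of Koponen and Weitk\"amper \cite{KW} this is written $F(\varphi : \bar{y} : \chi)$:
the aggregation function $F$ is applied to the values of $\varphi$ at the solutions $\bar{y}$ of the condition $\chi$.
Their main result \cite[Theorem~5.9]{KW} removes suitably continuous aggregation functions from formulas,
up to a vanishing error. Its hypothesis \cite[Assumption~5.5]{KW} concerns a sequence of
probability distributions on finite structures and two sets of formulas,
a set $L_0$ of basic formulas and a set $L_1$ of permitted conditions.

We consider the choice made in \cite[Example~5.10]{KW}, where both sets consist of all conjunctions of literals.
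The hypothesis then says the following about conjunctions $\varphi(\bar{x}, \bar{y})$ and $\chi(\bar{x}, \bar{y})$.
With high probability, and for \emph{every} tuple $\bar{a}$, the atomic type of $\bar{a}$ determines
whether $\chi(\bar{a}, \bar{y})$ has solutions and approximately which proportion of them satisfy $\varphi(\bar{a}, \bar{y})$.
We call this the \emph{frequency assumption}.
It implies that the almost sure first-order theory has a homogeneous countable model, the \emph{limit}.
To find out how far the approach of \cite{KW} reaches, one can ask which limits occur.

The example in \cite{KW} is the uniform distribution, whose limit in the case of graphs is the Rado graph.
Related elimination results, such as \cite{ABL, KL, KW1, KW2}, concern distributions in which
atomic facts are drawn independently, or conditionally independently.
Forbidden configurations are a natural test case.
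Sampling uniformly among the $K_m$-free graphs does not lead to the generic $K_m$-free graph of Henson \cite{Hen71},
since almost all of them are $(m-1)$-partite \cite{KPR}.
Moreover, the existence of well-behaved counting measures often forces a theory to be simple in the sense of
model theory (see \cite{AMSW}), and Henson's graphs are not simple \cite{Con}.
One might therefore expect the frequency assumption to exclude them.

It does not. Theorem~\ref{main} shows that the limit can be the Fra\"iss\'e limit of any
\emph{monotone free amalgamation class}, that is, any class defined by forbidding copies, induced or not,
of irreducible structures (Definition~\ref{monotone class}).
For triangle-free graphs the construction gives, in particular, the following.
For every $k$ there is $\gamma > 0$ such that, for all large $n$, there is a triangle-free graph on $n$ vertices in which
every independent set $U$ of at most $k$ vertices has at least $\sqrt{n}$ common neighbours,
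and no vertex outside $U$ is adjacent to more than a fraction $n^{-\gamma}$ of them.
When $k$ grows with $n$, conditional means, maxima, minima and proportion quantifiers
can all be asymptotically eliminated (Corollary~\ref{elimination}).
It also follows that, up to complementation, every countably infinite homogeneous graph is a limit
(Corollary~\ref{graphs}).

In our examples all frequencies are 0 or 1, and the error can be kept below any prescribed bound of the form $n^{-o(1)}$.
Theorem~\ref{lower bound} shows that neither feature can be improved for Henson's graphs.
Every sequence of distributions on graphs that satisfies the frequency assumption and has such a limit
has exactly the same frequencies, and its error is not polynomially small.

The closest earlier result is the recent theorem that Fra\"iss\'e limits of free amalgamation classes are
pseudofinite \cite{FA}, which for the triangle-free graph settles a problem of Cherlin (see \cite{Che}).
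That theorem concerns the existence of extensions, and it does not need monotonicity.
We claim no novelty for existence, and we borrow a central idea from \cite{FA}:
equip the structure with an auxiliary digraph in which every forbidden configuration has a dominating vertex,
and keep only the vertices whose out-neighbourhoods are harmless.
What is new here is the control of \emph{almost all} extensions of \emph{every} tuple.
On the side of infinite structures, Anscombe \cite{Ans} has given free homogeneous structures a
formal, semiring-valued measure, which is not obtained by counting in finite structures.

Passing from existence to proportions meets the following obstacle.
The usual way to make unwanted edges rare is to delete edges at random.
But in a triangle-free graph the ends of a deleted edge have no common neighbour, so the extension axioms are lost.
We let each vertex carry a long list of \emph{vetoes}, any one of which suffices to delete an edge.
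A deletion then has a short certificate, which a new common neighbour can record.
Since the records are much shorter than the lists, a bounded number of vertices can pin down only
a few of the vetoes of another vertex. The remaining vetoes remove the edges that were not asked for.

Section~\ref{conditions} sets up the frequency assumption and the classes that we work with.
Section~\ref{main section} states and proves the main result, and
Section~\ref{lower section} contains the lower bounds.

\subsection*{Notation and terminology}

We write $[n] = \{1, \ldots, n\}$, and logarithms have base 2.
The signature $\sigma$ is finite and relational, with all arities at least 1.
Structures $\mcA, \mcB, \ldots$ have domains $A, B, \ldots$. Substructures are induced and may be empty.
A homomorphism preserves the relations, and an embedding is an isomorphism onto a substructure.
The set of all $\bar{b}$ with $\mcA \models \chi(\bar{a}, \bar{b})$ is denoted by $\chi(\bar{a}, \mcA)$.
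``Almost surely'' means with probability tending to 1 as $n \to \infty$.

\section{Conjunctive conditions and forbidden configurations}\label{conditions}

\noindent
In this section we spell out the case of \cite[Assumption~5.5]{KW} that we study,
and we identify the solution of a conjunction that will turn out to be typical.

Let $L$ be the set of all conjunctions of first-order literals over $\sigma$.
Equalities and their negations count as literals, and $\top, \bot \in L$.
A \emph{type} in $\bar{x}$ is a satisfiable member of $L$ in the variables $\bar{x}$
that contains every atomic formula in these variables or its negation.
The only type in the empty sequence of variables is $\top$.

\begin{defin}\label{frequency assumption} {\bf (Frequency assumption)}
Let $D_1, D_2, \ldots$ be finite sets of strictly increasing size, and let $\mbbP_n$ be a probability distribution on
the $\sigma$-structures $\mcA$ with domain $D_n$.
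The sequence $(\mbbP_n)$ satisfies the \emph{frequency assumption} if, for all
$\varphi(\bar{x}, \bar{y}), \chi(\bar{x}, \bar{y}) \in L$ and every type $\theta(\bar{x})$, one of the following holds:
\begin{enumerate}
\item Almost surely, $\chi(\bar{a}, \mcA) = \es$ for all $\bar{a}$ that satisfy $\theta$.
\item There is $\alpha \in [0, 1]$ such that, for every $\varepsilon > 0$, almost surely all $\bar{a}$ that satisfy $\theta$ have
$\chi(\bar{a}, \mcA) \neq \es$ and
\begin{equation}\label{error}
\left| \frac{|\varphi(\bar{a}, \mcA) \cap \chi(\bar{a}, \mcA)|}{|\chi(\bar{a}, \mcA)|} - \alpha \right| \ \leq \ \varepsilon.
\end{equation}
\end{enumerate}
We call $\alpha$ the \emph{frequency of $\varphi$ given $\chi$ and $\theta$}, and the left side of~(\ref{error}) the \emph{error}.
\end{defin}

\begin{rem}\label{limit} {\bf (The limit)}
This is Assumption~5.5 of \cite{KW} with $L_0 = L_1 = L$ and with every condition permitted for every formula.
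Indeed, its part~(1) holds because the value of an aggregation-free formula depends only on the type.
In its part~(2) one can take the $\theta_i$ to be the types in $\bar{x}$, since a type decides every member of $L$ in $\bar{x}$.

Under the frequency assumption, each formula $\exists \bar{y} \chi$ with $\chi \in L$ is almost surely equivalent to a disjunction of types,
and to $\top$ or $\bot$ if it is a sentence.
So the almost surely true first-order sentences form a complete theory with quantifier elimination.
Its unique countable model is homogeneous, and we call it the \emph{limit} of $(\mbbP_n)$.
\end{rem}

\noindent
To treat graphs, digraphs and hypergraphs together, we fix for every $R \in \sigma$, of arity $r$,
a group $G_R$ of permutations of $[r]$.
A $\sigma$-structure is \emph{plain} if each relation $R$ consists of tuples with distinct entries and is invariant under $G_R$.
A \emph{fact} is a symbol $R$ together with a $G_R$-orbit of tuples in $R$.
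A structure is \emph{irreducible} if any two distinct elements occur together in some fact.

\begin{defin}\label{monotone class} {\bf (Monotone free amalgamation class)}
Let $\mbF$ be a finite or infinite set of finite plain irreducible structures, each with at least one fact.
The \emph{monotone free amalgamation class} defined by $\mbF$ is the class $\mbK$ of finite plain structures
into which no member of $\mbF$ has a homomorphism.
\end{defin}

\noindent
A homomorphism from an irreducible structure to a plain one is injective.
So $\mbK$ consists of the finite plain structures that contain no copy, induced or not, of a member of $\mbF$.
It is closed under substructures, free amalgams and addition of isolated points, and so it has a Fra\"iss\'e limit.

\begin{defin}\label{least solution} {\bf (Least solution)}
Let $\theta(\bar{x})$ be a type, let $\chi(\bar{x}, \bar{y}) \in L$, and suppose that $\theta \wedge \chi$ is \emph{consistent with $\mbK$},
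that is, satisfiable in a member of $\mbK$.
Identify variables according to the equivalence relation generated by the positive equalities in $\theta \wedge \chi$.
On the set of classes, put just the facts given by the positive relational literals of $\theta \wedge \chi$.
The resulting structure $\mcB$, with the tuple of classes of $\bar{x}\bar{y}$, is the \emph{least solution} of $\theta \wedge \chi$.
\end{defin}

\begin{lem}\label{sandwich}
The least solution $\mcB$ belongs to $\mbK$ and satisfies $\theta \wedge \chi$.
Let $\bar{a}$ satisfy $\theta$ in a plain structure $\mcN$, and consider the maps $B \to N$ that send the classes of $\bar{x}$ to $\bar{a}$.
Every member of $\chi(\bar{a}, \mcN)$ is the image of $\bar{y}$ under a unique such homomorphism,
and the image of $\bar{y}$ under every such embedding belongs to $\chi(\bar{a}, \mcN)$.
\end{lem}

\noindent
{\bf Proof.}
Homomorphisms from $\mcB$ to a plain structure correspond bijectively to the assignments in that structure that satisfy
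the positive literals of $\theta \wedge \chi$.
By consistency, some homomorphism from $\mcB$ to some $\mcC \in \mbK$ satisfies the negative literals too.
Hence $\mcB$ is plain, satisfies the negative literals, and admits no homomorphism from a member of $\mbF$.
The last assertion holds because embeddings preserve all literals.
\hfill $\square$

\section{Structures in which almost all solutions are least}\label{main section}

\noindent
Throughout this section $\mbK$ is the monotone free amalgamation class defined by $\mbF$.
We state the main result and its consequences, and then give the construction.

\begin{theor}\label{main}
Let $\varepsilon_n \in (0, 1)$ satisfy $\varepsilon_n \to 0$ and $\log(1/\varepsilon_n) = o(\log n)$.
There are plain structures $\mcN_n$ with domain $[n]$, belonging to $\mbK$ if $\mbF$ is finite, with the following property.
For every type $\theta(\bar{x})$, every $\chi(\bar{x}, \bar{y}) \in L$, all sufficiently large $n$,
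and every $\bar{a}$ that satisfies $\theta$ in $\mcN_n$:
\begin{enumerate}
\item[(i)] $\chi(\bar{a}, \mcN_n) \neq \es$ if and only if $\theta \wedge \chi$ is consistent with $\mbK$.
\item[(ii)] In that case, for all but a fraction $\varepsilon_n$ of the tuples $\bar{b} \in \chi(\bar{a}, \mcN_n)$,
the type of $\bar{a}\bar{b}$ is that of the least solution of $\theta \wedge \chi$.
\end{enumerate}
Consequently, if $\mbbP_n$ is uniform on the isomorphic copies of $\mcN_n$ with domain $[n]$,
then $(\mbbP_n)$ satisfies the frequency assumption, with frequencies in $\{0, 1\}$ and errors eventually at most $\varepsilon_n$,
and its limit is the Fra\"iss\'e limit of $\mbK$.
\end{theor}

\begin{exam}\label{examples}
With one symmetric binary relation and $\mbF = \{K_m\}$, where $m \geq 3$, the limit is Henson's generic $K_m$-free graph $\mcH_m$.
With one symmetric ternary relation we obtain the generic tetrahedron-free hypergraph.
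With one binary relation, the trivial group, and $\mbF$ consisting of the directed 2-cycle and a set of tournaments,
we obtain Henson's $2^{\aleph_0}$ homogeneous digraphs \cite{Hen72}.
\end{exam}

\noindent
We recall what is needed about $PLA^*$.
Its formulas take values in $[0, 1]$ and are built from constants and atomic formulas by continuous connectives and aggregation.
The value of $F(\varphi : \bar{y} : \chi)$ at $\bar{a}$ is the result of applying $F$ to the values of
$\varphi(\bar{a}, \bar{b})$ for $\bar{b} \in \chi(\bar{a}, \mcA)$, or 0 if there is no such $\bar{b}$.
Two formulas are \emph{asymptotically equivalent} if the largest difference between their values tends to 0 in probability.
Let $\mathrm{am}$ be the arithmetic mean.
For $0 < \beta < 1$, let $\mathrm{pr}_\beta$ return 1 if at least a fraction $\beta$ of its inputs equal 1, and 0 otherwise.

\begin{cor}\label{elimination}
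Let $(\mbbP_n)$ be as in Theorem~\ref{main}.
Let $\psi(\bar{x})$ be a $PLA^*$-formula whose conditions belong to $L$ and whose aggregation functions are among
$\mathrm{am}$, $\max$, $\min$ and $\mathrm{pr}_\beta$ $(0 < \beta < 1)$, where $\mathrm{pr}_\beta$ is applied only to $0/1$-valued formulas.
Then $\psi$ is asymptotically equivalent to an aggregation-free formula.
\end{cor}

\noindent
{\bf Proof.}
We show by induction that the value of $\psi$ on $\mcN_n$ is uniformly within $o(1)$ of a function of the type.
This suffices, since a function $c$ of the type is expressed by $\bigwedge_\theta (\theta \to c(\theta))$
with the \L ukasiewicz connectives. Atomic formulas and continuous connectives cause no difficulty.

Suppose that $\varphi(\bar{x}, \bar{y})$ is approximated by $c$, and consider $F(\varphi : \bar{y} : \chi)$ at tuples of type $\theta$.
If $\theta \wedge \chi$ is not consistent with $\mbK$, the value is eventually 0.
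Otherwise let $\tau$ be the type of the least solution.
By~(ii), the mean tends to $c(\tau)$.
If $\varphi$ is $0/1$-valued, then it eventually agrees with $c$, so $\mathrm{pr}_\beta$ eventually gives $c(\tau)$.
By~(i), the types realized by the solutions are eventually all those that imply $\theta \wedge \chi$ and are consistent with $\mbK$.
This takes care of $\max$ and $\min$.
\hfill $\square$

\medskip

\noindent
Unlike in the dense case \cite{KL}, no threshold $\beta \in (0, 1)$ has to be excluded.

\begin{cor}\label{graphs}
For every countably infinite homogeneous graph, the graph or its complement is the limit of a sequence of distributions
on graphs that satisfies the frequency assumption.
\end{cor}

\noindent
{\bf Proof.}
By the theorem of Lachlan and Woodrow \cite{LW}, the graph or its complement is the Rado graph, some $\mcH_m$,
or a disjoint union of $s$ cliques of size $t$, where $s$ or $t$ is infinite.
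Theorem~\ref{main} covers the first two cases.
In the third, replace each infinite parameter by $n$.
For large $n$, the number of solutions of a conjunction over a tuple of a given type is then a polynomial in $n$,
and the frequency assumption follows.
\hfill $\square$

\medskip

\noindent
Theorem~\ref{main} will be derived from the following finite statement.

\begin{prop}\label{finite}
For every $k \geq 2$ there is $\gamma > 0$ such that, for all sufficiently large $n$, some plain structure $\mcN$ with domain $[n]$
has the following properties:
\begin{enumerate}
\item[(a)] Every substructure of $\mcN$ with at most $k$ elements belongs to $\mbK$.
\item[(b)] Let $\mcA$ be a substructure of $\mcN$, and let $\mcB \in \mbK$ be an extension of $\mcA$ by $d \geq 1$ new elements, with $|B| \leq k$.
Then at least $n^{d - 1/2}$ homomorphisms $\mcB \to \mcN$ fix $A$ pointwise,
and all but a fraction $n^{-\gamma}$ of these are embeddings.
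\end{enumerate}
\end{prop}

\subsection{A structure on words}

Fix $k \geq 2$. Let $T$ be a large integer and put
\[
\ell = \lceil 2 \log T \rceil, \qquad M = 2^\ell, \qquad \text{so that } T^2 \leq M \leq 2T^2.
\]
Until Section~\ref{proof of main}, asymptotic notation refers to $T \to \infty$, constants depend only on $\sigma$ and $k$,
and $T$ is assumed to be sufficiently large.

\begin{defin}\label{words} {\bf (Words)}
A \emph{word} $x$ is a string of bits, of a fixed length, divided into the following fields.
\begin{enumerate}
\item The \emph{features}: a bit $x[s]$ for each of the $M$ \emph{indices} $s \in \{0, 1\}^\ell$.
\item For each $R \in \sigma$, of arity $r$, a list of $T$ \emph{$R$-vetoes}. Each is an $r$-tuple of indices.
\item The \emph{program}, which has three parts.
\begin{enumerate}
\item One bit for each possible fact on $\{0, 1, \ldots, k\}$.
These bits describe a plain structure $\mcT_x$, the \emph{template}.
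\item For each sequence $w$ over $[k]$ with $1 \leq |w| \leq k$,
a \emph{counter} $\lambda_x(w) \in \mathbb{Z}/M\mathbb{Z}$, written with $\ell$ bits.
\item For each $i \in [k]$, a list of $\ell^2$ \emph{queries}.
Each consists of an \emph{address} of $\ell + 1$ bits and one further bit, its \emph{answer}.
\end{enumerate}
\end{enumerate}
\end{defin}

\noindent
The program has $O(\ell^3)$ bits and the vetoes have $O(T\ell)$ bits, so a word has at most $2M$ positions.
Fix a map from the $2M$ addresses onto the positions.
Thus a query may address any position, including one inside a veto or another query.
A word \emph{satisfies} a query if its bit at the addressed position equals the answer.
The $i$th \emph{slot} $S_i(x)$ is the set of words that satisfy all queries in the $i$th list of $x$.
Write $x \to_i z$ if
\[
z \in S_i(x) \quad \text{and} \quad \lambda_x(iw) = \lambda_z(wi) + 1
\ \text{ for all sequences $w$ over $[k]$ with $0 \leq |w| < k$.}
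\]
These arrows form no closed walk of length $j$ with $1 \leq j \leq k$.
For if $x_1 \to_{i_1} x_2 \to_{i_2} \cdots \to_{i_{j-1}} x_j \to_{i_j} x_1$, then
\begin{equation}\label{no cycles}
\lambda_{x_1}(i_1 \ldots i_j) = \lambda_{x_2}(i_2 \ldots i_j i_1) + 1 = \cdots = \lambda_{x_1}(i_1 \ldots i_j) + j,
\end{equation}
which is impossible since $M > k$.
(Digraphs of large girth in which every small set has a common in-neighbour were constructed in \cite{AHL}.)

\begin{defin}\label{Omega} {\bf (The structure $\Omega$)}
Let $R \in \sigma$ have arity $r$, and let $\bar{z} = (z_1, \ldots, z_r)$ be a tuple of words.
\begin{enumerate}
\item The entry $z_j$ \emph{claims} $R(\bar{z})$ if its template satisfies $R(i_1, \ldots, i_r)$ for some $i_1, \ldots, i_r$ such that
$i_j = 0$ and $z_j \to_{i_h} z_h$ for all $h \neq j$.
\item An $R$-veto $(s_1, \ldots, s_r)$ \emph{blocks} $R(\bar{z})$ if there is $g \in G_R$ such that $z_{g(h)}[s_h] = 1$ for all $h \in [r]$.
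\end{enumerate}
The domain of $\Omega$ is the set of all words.
We let $\Omega \models R(\bar{z})$ if some entry of $\bar{z}$ claims $R(\bar{z})$ and no $R$-veto of any entry of $\bar{z}$ blocks it.
\end{defin}

\noindent
Each relation $R$ of $\Omega$ is $G_R$-invariant.
The next lemma says that the failure of an atomic formula can be certified by very few bits, although there are many vetoes.

\begin{lem}\label{refutation}
If $\Omega \not\models R(\bar{z})$, then there is a set $P$ of $O(\ell)$ positions such that $\Omega \not\models R(\bar{z}')$
whenever $z'_h$ agrees with $z_h$ on $P$ for every $h$.
\end{lem}

\noindent
{\bf Proof.}
If an $R$-veto of some entry blocks $R(\bar{z})$, let $P$ consist of the positions of that veto and of the $r$ features that it names.
Otherwise no entry claims $R(\bar{z})$.
There are $O(1)$ choices of $j$ and distinct $i_1, \ldots, i_r$ with $i_j = 0$, and each of them fails for one of three reasons.
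Either a template bit of $z_j$ is 0, or some $z_h$ violates a query of $z_j$, or an equation between two counters fails.
In the respective cases, put into $P$ the position of the template bit, the positions of the query together with the position that it addresses,
or the positions of the two counters.
Then every choice fails for $\bar{z}'$ for the same reason.
\hfill $\square$

\medskip

\noindent
Following the selection idea of \cite{FA}, we now single out the words that cannot be responsible for a forbidden configuration.

\begin{defin}\label{sound} {\bf (Sound words)}
A word $x$ is \emph{sound} if
\begin{enumerate}
\item[(S1)] $\mcT_x \in \mbK$,
\item[(S2)] the slots $S_1(x), \ldots, S_k(x)$ are pairwise disjoint, and
\item[(S3)] whenever $\Omega \models R(z_1, \ldots, z_r)$ and $z_h \in S_{i_h}(x)$ for all $h$, we have $\mcT_x \models R(i_1, \ldots, i_r)$.
\end{enumerate}
\end{defin}

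\noindent
In~(S3) the $z_h$ range over all words, so the definition is not circular.
It will be important that \emph{soundness of $x$ depends only on the program of $x$}.

\begin{lem}\label{sound words in K}
The sound words form a plain substructure of $\Omega$, and every set of at most $k$ sound words induces a member of $\mbK$.
\end{lem}

\noindent
{\bf Proof.}
Suppose that a sound word claims $R(\bar{z})$. The other entries lie in different slots of it, so they are distinct by~(S2).
They differ from the claiming word by~(\ref{no cycles}) with $j = 1$. This proves the first assertion.

Suppose that $\mcF \in \mbF$ has a homomorphism into a set of at most $k$ sound words.
It is injective, so we identify the elements of $\mcF$ with their images.
By~(\ref{no cycles}), some element $x$ of $\mcF$ receives no arrow from an element of $\mcF$.
Every fact of $\mcF$ that contains $x$ is therefore claimed by $x$.
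By irreducibility, every other element $z$ of $\mcF$ lies in a slot $S_i(x)$, and $i$ is unique by~(S2).
Put $\pi(z) = i$ and $\pi(x) = 0$.
Then $\pi$ preserves the facts that contain $x$, because $x$ claims them, and it preserves the other facts by~(S3).
So $\pi$ is a homomorphism $\mcF \to \mcT_x$, contradicting~(S1).
\hfill $\square$

\subsection{Random extensions}

We next show that extensions exist in $\Omega$ and that almost all of them are embeddings.

\begin{defin}\label{separated} {\bf (Separated tuples)}
A tuple $(x_1, \ldots, x_m)$ of words is \emph{separated} if, for every vector $v \in \{0, 1\}^m$ with at most one entry 1,
at least $3^{-m} M$ indices $s$ satisfy $(x_1[s], \ldots, x_m[s]) = v$.
An index is \emph{private} to $x_j$ if $x_j$ is the only entry whose feature at this index is 1.
\end{defin}

\noindent
The entries of a separated tuple are distinct, and the empty tuple is separated.

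\begin{notation}\label{events}
In the next two lemmas, $\bar{a} = (a_1, \ldots, a_m)$ is a separated tuple of sound words and $\mcA$ is the substructure of $\Omega$ that it induces.
The structure $\mcB \in \mbK$ extends $\mcA$ by new elements $b_1, \ldots, b_d$, where $d \geq 1$ and $m + d \leq k$.
Let $y_1, \ldots, y_d$ be independent uniformly random words, and let $f : B \to \Omega$ fix $A$ and send $b_j$ to $y_j$.
Let $H$ be the event that all $y_j$ are sound and $f$ is a homomorphism.
Let $H^* \subseteq H$ be the event that, in addition, $\bar{a}\bar{y}$ is separated and $f$ is an embedding.
\end{notation}

\begin{lem}\label{almost all}
There is a constant $c > 0$ such that $\mbbP(H \setminus H^*) \leq 2^{-cT} \, \mbbP(H)$.
\end{lem}

\noindent
{\bf Proof.}
We first deal with separation.
Condition on the programs and vetoes of $\bar{y}$.
Let $J$ be the set of indices that occur in a veto of an entry of $\bar{a}\bar{y}$, or whose feature is addressed by a query of such an entry.
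Then $|J| = O(T) = o(M)$.
Condition also on the bits $y_j[s]$ with $s \in J$.
This decides whether $H$ holds, and the remaining features of $\bar{y}$ are still independent and uniform.
Let $v \in \{0, 1\}^{m+d}$ have at most one entry 1.
At least $3^{-m}M - |J|$ indices outside $J$ match $v$ on $\bar{a}$.
Each of them matches $v$ on $\bar{y}$ with probability $2^{-d}$, independently of the others.
The expected number of matches is thus at least $\frac{4}{3} \cdot 3^{-m-d} M$, and Hoeffding's inequality gives a constant $c_1 > 0$ with
\begin{equation}\label{not separated}
\mbbP(H \text{ holds and $\bar{a}\bar{y}$ is not separated}) \ \leq \ 2^{-c_1 M} \, \mbbP(H).
\end{equation}

Now suppose that $H$ holds and $\bar{a}\bar{y}$ is separated, but $f$ is not an embedding.
As $f$ is injective, there are $R \in \sigma$ and a tuple $\bar{e}$ from $B$ with $\mcB \not\models R(\bar{e})$ and $\Omega \models R(f(\bar{e}))$.
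The entries of $\bar{e}$ are distinct by Lemma~\ref{sound words in K}, so the arity $r$ of $R$ is at most $k$.
Since $\mcA$ is a substructure of both $\mcB$ and $\Omega$, some $b_j$ occurs in $\bar{e}$.
There are $O(1)$ choices of such $R$, $\bar{e}$ and $j$. Fix one, and put $\bar{z} = f(\bar{e})$.

We expose the bits of $\bar{y}$ in a new order. Condition first on the programs.
Call an $R$-veto of $y_j$ \emph{free} if none of its positions is addressed by a query of any entry of $\bar{a}\bar{y}$.
These entries have at most $k^2\ell^2$ queries altogether, so at least $T/2$ vetoes are free.
Condition next on all bits of $\bar{y}$ outside the free vetoes.
This decides soundness, separation, and all claims among the entries of $\bar{a}\bar{y}$.
Consider an outcome for which $\bar{a}\bar{y}$ is separated and $H$ is still possible.
Then $H$ holds exactly if each free veto satisfies the following requirement:
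\begin{equation}\label{requirement}
\text{it blocks no $R(f(\bar{e}'))$ such that $\mcB \models R(\bar{e}')$ and $b_j$ occurs in $\bar{e}'$.}
\end{equation}
So, given $H$, the free vetoes are independent, and each is uniform among the $r$-tuples of indices that satisfy~(\ref{requirement}).

By separation, at least a fraction $3^{-kr} \geq 3^{-k^2}$ of all $r$-tuples $(s_1, \ldots, s_r)$ are such that $s_h$ is private to $z_h$ in $\bar{a}\bar{y}$, for every $h$.
Among the tuples of entries of $\bar{a}\bar{y}$, such a veto blocks exactly those in the $G_R$-orbit of $\bar{z}$.
Since $\mcB \not\models R(\bar{e})$, it satisfies~(\ref{requirement}).
Hence, given $H$, each free veto blocks $R(\bar{z})$ with probability at least $3^{-k^2}$. Averaging over the outcomes, we get
\[
\mbbP\big(H \text{ holds, $\bar{a}\bar{y}$ is separated and } \Omega \models R(\bar{z})\big)
\ \leq \ \big(1 - 3^{-k^2}\big)^{T/2} \, \mbbP(H).
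\]
Summing over the choices of $R$, $\bar{e}$ and $j$, and adding~(\ref{not separated}), proves the lemma.
\hfill $\square$

\begin{lem}\label{existence}
There is a constant $C > 0$ such that $\mbbP(H^*) \geq 2^{-CT}$.
\end{lem}

\noindent
{\bf Proof.}
It suffices to treat $d = 1$.
Indeed, if $H^*$ holds for the substructure of $\mcB$ on $A \cup \{b_1, \ldots, b_j\}$,
then $\bar{a} y_1 \ldots y_j$ is a separated tuple of sound words that induces a copy of this substructure,
so the new elements can be added one at a time.
Write $b = b_1$ and $y = y_1$. By Lemma~\ref{almost all} it suffices to show that $\mbbP(H) \geq 2^{-O(T)}$.

We begin by describing a suitable program.
For every $R$ and every tuple of entries of $\bar{a}$, repetitions allowed, on which $R$ fails, take a set of positions from Lemma~\ref{refutation}.
Let $P$ be a nonempty set of $O(\ell)$ positions that includes all these sets and contains, for all $i \neq i'$, a position where $a_i$ and $a_{i'}$ differ.
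Then $|P| \leq \ell^2$.
For $i \leq m$, choose the $i$th list of queries, with repetitions, so that the $i$th slot is the set of words that agree with $a_i$ on $P$.
For $i > m$, use contradictory queries, so that the slot is empty.
For $i \leq m$, let the counter at $iw$ be $\lambda_{a_i}(wi) + 1$, and let the other counters be 0.
Let the template be $\mcB$, with $b$ renamed as 0 and $a_i$ as $i$, together with isolated points $m+1, \ldots, k$.

A word with this program satisfies (S1) and (S2).
For (S3), suppose that $\Omega \models R(z_1, \ldots, z_r)$ and that $z_h$ lies in slot $i_h$, for every $h$.
Then $i_h \leq m$, and $z_h$ agrees with $a_{i_h}$ on $P$.
By the choice of $P$ we must have $\Omega \models R(a_{i_1}, \ldots, a_{i_r})$, so the template satisfies $R(i_1, \ldots, i_r)$.

Thus, if $y$ has this program, then $y$ is sound and $y \to_i a_i$ for all $i \leq m$.
It follows that $y$ claims the image of every fact of $\mcB$ that contains $b$.
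If $y[s] = 0$ for all indices $s$ in a veto, then this veto blocks no tuple that contains $y$.
So $H$ holds if
\begin{enumerate}
\item $y$ has the program described above,
\item $y[s] = 0$ for the $O(T)$ indices $s$ in the vetoes of $a_1, \ldots, a_m$, and at least half of the features of $y$ are 0, and
\item $y[s] = 0$ for the $O(T)$ indices $s$ in the vetoes of $y$.
\end{enumerate}
The events (1) and (2) are independent, and their probabilities are at least $2^{-O(\ell^3)}$ and $2^{-O(T)}$, respectively.
Given any program and any features as in~(2), the event~(3) has probability at least $2^{-O(T)}$.
Since $\ell^3 = o(T)$, the lemma follows.
\hfill $\square$

\subsection{Proof of Theorem~\ref{main}}\label{proof of main}

The two preceding lemmas apply only to separated tuples.
We therefore pass to a random sample of words that is small enough for all short tuples to be separated,
and large enough to reflect the probabilities of $H$ and $H^*$.

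\medskip

\noindent
{\bf Proof of Proposition~\ref{finite}.}
Let $c$ and $C$ be as in Lemmas~\ref{almost all} and~\ref{existence}, and put $T = \lfloor (\log n)/(4C) \rfloor$.
Let $\rho$ be the probability that a uniformly random word is sound. By Lemma~\ref{existence} with $m = 0$, we have $\rho > 0$.
Let $v_1, \ldots, v_n$ be independent uniformly random \emph{sound} words.
Define $\mcN$ on $[n]$ by letting $R(u_1, \ldots, u_r)$ hold if $\Omega \models R(v_{u_1}, \ldots, v_{u_r})$.

As soundness depends only on the program, the features of $v_1, \ldots, v_n$ are independent uniform bits.
By Hoeffding's inequality, a given tuple $(v_{u_1}, \ldots, v_{u_m})$, with $m \leq k$ and distinct $u_i$,
fails to be separated with probability at most $2^{-c_2 M}$, for a constant $c_2 > 0$.
There are $O(n^k)$ such tuples and $M \geq T^2$, so almost surely all of them are separated.
Then the $v_u$ are distinct, so $\mcN$ is plain and satisfies~(a) by Lemma~\ref{sound words in K}.

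For~(b), fix distinct $u_1, \ldots, u_m \in [n]$, and a structure $\mcB \in \mbK$ on these and $d \geq 1$ new elements, with $m + d \leq k$.
Condition on $\bar{a} = (v_{u_1}, \ldots, v_{u_m})$.
We may assume that $\bar{a}$ is separated and that $\mcB$ and $\mcN$ induce the same structure on $\{u_1, \ldots, u_m\}$.
For $d$ independent uniform sound words, the events of Notation~\ref{events} have probabilities $p = \mbbP(H)/\rho^d$ and $p^* = \mbbP(H^*)/\rho^d$. Hence
\begin{equation}\label{p and p*}
p \ \geq \ p^* \ \geq \ n^{-1/4} \qquad \text{and} \qquad p - p^* \ \leq \ 2^{-cT} p.
\end{equation}
Let $X$ and $X^*$ be the numbers of $d$-tuples of distinct elements of $[n] \setminus \{u_1, \ldots, u_m\}$ whose words satisfy $H$ and $H^*$, respectively.
Their expectations are $pn^d + O(n^{d-1})$ and $p^*n^d + O(n^{d-1})$.
Changing one of the remaining $v_u$ changes either number by at most $dn^{d-1}$.
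By the bounded differences inequality \cite{McD}, each deviates from its expectation by more than $n^{d-1/3}$
with probability at most $2\exp(-2n^{1/3}/d^2)$.
There are $O(n^k)$ choices of $u_1, \ldots, u_m$ and $\mcB$, so almost surely no such deviation occurs.

Fix a sample with all these properties.
Only $O(n^{d-1})$ tuples of length $d$ have a repeated entry or contain some $u_i$.
So the number of homomorphisms in~(b) is $(p + O(n^{-1/3}))n^d$, and the number of embeddings is at least $(p^* - O(n^{-1/3}))n^d$.
By~(\ref{p and p*}), there are at least $n^{d-1/2}$ homomorphisms, and the fraction that are not embeddings is at most $2^{-cT} + O(n^{-1/12})$.
Any positive $\gamma < \min(c/(4C), 1/12)$ will do.
\hfill $\square$

\medskip

\noindent
{\bf Proof of Theorem~\ref{main}.}
Let $k_0 \geq 2$ be at least the size of every member of $\mbF$ if $\mbF$ is finite, and let $k_0 = 2$ otherwise.
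For $k \geq k_0$, let $\gamma_k$ be given by Proposition~\ref{finite}.
Choose $n_{k_0} < n_{k_0+1} < \cdots$ so that, for all $n \geq n_k$, the proposition applies with $k$ and $n^{-\gamma_k} \leq \varepsilon_n$.
For $n_k \leq n < n_{k+1}$, let $\mcN_n$ be the structure that it provides. For $n < n_{k_0}$, let $\mcN_n$ have no facts.
If $\mbF$ is finite, then $\mcN_n \in \mbK$ by~(a).

Let $\theta$ and $\chi$ be given, let $n \geq n_k$ for some $k \geq |\bar{x}| + |\bar{y}|$, and let $\bar{a}$ satisfy $\theta$.
If $\chi(\bar{a}, \mcN_n) \neq \es$, then $\theta \wedge \chi$ is consistent with $\mbK$ by~(a).
Conversely, suppose that it is consistent, and let $\mcB$ be its least solution.
Since $\mcB$ satisfies the type $\theta$, we can regard it as an extension of the substructure induced by $\bar{a}$.
If $\mcB$ has no new elements, then by Lemma~\ref{sandwich} there is exactly one solution, and it has the required type.
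Otherwise (b) and Lemma~\ref{sandwich} show that solutions exist and that all but a fraction $\varepsilon_n$ of them come from embeddings of $\mcB$.
This proves (i) and (ii).

Hence the frequency assumption holds. The frequency of $\varphi$ is 1 if the least solution satisfies $\varphi$, and 0 otherwise.
By~(i), applied to types $\chi$, the finite substructures of the limit are, up to isomorphism, the members of $\mbK$.
Being homogeneous, the limit is the Fra\"iss\'e limit of $\mbK$.
\hfill $\square$

\section{Lower bounds for Henson's graphs}\label{lower section}

\noindent
For the Rado graph the frequencies are not determined by the limit, and the error can be polynomially small,
as the binomial random graphs with constant edge probability show.
In this section we prove that neither is the case for $\mcH_m$.
That invariant measures on Henson's graphs are degenerate goes back to Albert \cite{Alb}; part~(i) is a conditional version of this phenomenon.
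We write $E$ for the edge relation.

\begin{theor}\label{lower bound}
Let $m \geq 3$ and let $\mbK$ be the class of finite $K_m$-free graphs.
Let $(\mbbP_n)$ be a sequence of distributions on graphs that satisfies the frequency assumption and has limit $\mcH_m$.
\begin{enumerate}
\item[(i)] If $\theta \wedge \chi$ is consistent with $\mbK$, then the frequency of $\varphi$ given $\chi$ and $\theta$ is 1 if the least solution
satisfies $\varphi$, and 0 otherwise.
\item[(ii)] For every $\delta > 0$, almost surely the error for $\varphi = E(x, y)$ and $\chi = \top$ exceeds $|D_n|^{-\delta}$ at some vertex.
\end{enumerate}
\end{theor}

\noindent
{\bf Proof.}
Let $N(U)$ be the set of common neighbours of a set $U$ of vertices, with $N(\es) = D_n$.
Since the limit is $\mcH_m$, almost surely the graph is $K_m$-free and,
uniformly for $U$ of bounded size without a $K_{m-1}$, the size of $N(U)$ exceeds any given constant.

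\medskip
\noindent
{\bf Claim:}
{\em For all $u \in \mathbb{N}$ and $\varepsilon > 0$, almost surely $|N(U \cup \{b\})| \leq \varepsilon |N(U)|$
for all sets $U$ of at most $u$ vertices and all $b \notin U$.}

\medskip
\noindent
We may fix the type of $(U, b)$ and assume that $U$ contains no $K_{m-1}$, since otherwise $N(U) = \es$.
Let $\alpha$ be the frequency of $E(b, y)$ given $y \in N(U)$. We must show that $\alpha = 0$.
Let $\alpha'$ be the frequency of $E(b, y) \wedge E(b', y)$ given $y \in N(U)$,
where $b' \neq b$ has the same type over $U$ as $b$ and is not adjacent to $b$.
Let $j$ be the largest size of a clique among the neighbours of $b$ in $U$, and put $s = m - 1 - j \geq 1$.

Fix $t$. Add to $U$ disjoint independent sets $I_0, I_1, \ldots, I_s$, each consisting of $t$ vertices with the type of $b$ over $U$.
Join $I_1, \ldots, I_s$ completely to each other, and join $I_0$ to none of them.
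This graph is $K_m$-free, so almost surely it occurs as an induced subgraph.
Fix an occurrence. For $y \in N(U)$, let $g_i(y)$ be the proportion of $I_i$ that is adjacent to $y$,
and let $\mbbE$ denote the average over $N(U)$. By the frequency assumption,
\[
\mbbE g_0 = \alpha + o(1), \qquad
\mbbE (g_i - g_0)^2 = \frac{2(\alpha - \alpha')}{t} + o(1) \leq \frac{2}{t} + o(1) \quad (1 \leq i \leq s),
\]
where the terms $o(1)$ tend to 0 in probability.
A vertex $y \in N(U)$ with a neighbour in each of $I_1, \ldots, I_s$ would lie in a clique of size $j + s + 1 = m$.
So $g_1 \cdots g_s = 0$ on $N(U)$. As all $g_i$ take values in $[0, 1]$,
\[
(\mbbE g_0)^s \ \leq \ \mbbE \big( g_0^s - g_1 \cdots g_s \big) \ \leq \ \sum_{i=1}^s \mbbE |g_i - g_0| \ \leq \ s\sqrt{2/t} + o(1).
\]
Thus $\alpha^s \leq s\sqrt{2/t}$ for every $t$, and the claim follows.

(i) Let $\mcB$ be the least solution, let $\bar{a}$ satisfy $\theta$, and consider the homomorphisms from $\mcB$ that send $\bar{x}$ to $\bar{a}$.
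Almost surely they exist for all such $\bar{a}$. By Lemma~\ref{sandwich} it suffices to show that almost all of them are embeddings.
Let $b \in B$ not be the class of a variable in $\bar{x}$, and let $b'$ be another element of $B$.
Once the images of all elements except $b$ are fixed, the possible images of $b$ form a set $N(U)$,
where $U$ is the image of the set of neighbours of $b$.
This set is empty or large, so only a vanishing fraction of the homomorphisms identify $b$ with $b'$.
Hence almost all homomorphisms are injective.
If the fixed images are distinct and $b'$ is not adjacent to $b$, then the image of $b'$ lies outside $U$.
By the claim, only a vanishing fraction of $N(U)$ is adjacent to it.
Summing over the pairs $b, b'$ proves~(i).

(ii) Put $\nu = |D_n|$ and fix $u > 1/\delta$.
By the claim with $U = \es$, the frequency in question is 0, and almost surely at least half of all $u$-tuples of vertices span no edge.
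Almost surely each of these tuples has a common neighbour, so $\sum_v \deg(v)^u \geq \nu^u/2$.
Some vertex therefore has degree at least $\nu^{1 - 1/u}/2$, and the error at this vertex exceeds $\nu^{-\delta}$ for large $n$.
\hfill $\square$

\section{Conclusion}

\noindent
With conjunctions of literals as conditions, the hypothesis of \cite{KW} is compatible with every monotone free amalgamation class,
and hence with continuum many limits and with limits that are not simple.
For Henson's graphs we have determined both the possible frequencies and the possible accuracy:
the frequencies are those of the least solution, every error bound $n^{-o(1)}$ can be met, and no bound $n^{-\delta}$ can.

Our argument uses that a consistent condition has a least solution.
It gives no comparison between the numbers of solutions of two unrelated conjunctions.
We therefore leave open whether $\mcH_m$ can be the limit when disjunctions are also permitted as conditions.
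For the same reason we leave open the case of free amalgamation classes that are not monotone,
and that of the complement of $\mcH_m$, where the literal $\neg E(x, y)$ corresponds to the disjunction $E(x, y) \vee x = y$ in $\mcH_m$.

\end{document}
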